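# A Sharp Rate for Pairwise Weighting in Sliding Window Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The temporal adaptive kernel density estimator (TAKDE) weights each past batch of a stream by comparing it with the current batch. Its authors asked whether attention could supply better weights. We determine the best rate available to any nonnegative pairwise weighting. We use the Gaussian kernel, batches of size $n\to\infty$, and compactly supported densities whose second derivatives are bounded in $L^2$. At least a fixed fraction of the $T$ past batches, at unknown positions, share the current density. For $n^\beta\le T\le\exp(n^{1/14})$ with $\beta>1/9$, the optimal worst-case mean integrated squared error (MISE) of pairwise weighting has order
$$(n^2\log T)^{-4/9}.$$
The lower bound allows arbitrary pairwise scores and bandwidths, any data-dependent window length, and a limited but growing number of heads. For a single fixed head it also allows arbitrary value functions. An explicit histogram weight attains the rate. Weights computed from all batches jointly attain $(nT)^{-4/5}+n^{-1}$, so the pairwise design costs a power of $n$.

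## 1 Introduction

This work concerns how much a streaming density estimator can gain from its memory. In process monitoring and video analysis, data arrive in batches, and the system often leaves a state and later returns to it. Many stored batches may then follow the current density, but the estimator does not know which ones.

Wang, Ding and Shahrampour [1] bounded the asymptotic MISE of a weighted average of kernel estimates, one for each batch in a sliding window. The weights minimizing their bound depend on the unknown distances between the past and current densities. TAKDE estimates each distance from two histograms, so every past batch is scored against the current batch. Attention [3] has the same pairwise structure, and [1] closes by asking whether weights learned by attention would perform better. The later paper [2] finds the optimal weights for Gaussian densities with known parameters, and [4] gives minimax rates when a monotone bound on the drift is known. Neither determines what data-driven pairwise weights can achieve.

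The closest statistical results concern mean vectors in dimension $d$. Marienwald, Fermanian and Blanchard [5], [6] average the sources that pass a test against the target. Their guarantees contain the testing scale $\sqrt d/n$, multiplied by a factor that grows with $\log T$. Chakraborty and Maity [7] ask whether this penalty is intrinsic, and bound the cost of adaptation for unrestricted estimators. For twice differentiable densities, the corresponding squared testing radius is $n^{-8/9}$ [8], [9].

Another line of work studies the limits of attention. Fountoulakis et al. [10] show that, when the signal is weak, no attention function can classify all pairs correctly. Failure to classify pairs does not by itself bound the error of a weighted average, since many weak preferences can accumulate. The ratio structure of an attention head has also been used to prove limits on representation [11], [12].

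In this paper, we find the sharp rate of pairwise weighting in the setting stated in the abstract (Assumptions 1–3 below).

| Source of the weights | Worst-case MISE | At $T=n$ |
|---|---|---|
| Best pairwise comparison (Theorems 1–3) | $\Theta((n^2\log T)^{-4/9})$ | $n^{-8/9}(\log n)^{-4/9}$ |
| All batches jointly (Proposition 4) | $O((nT)^{-4/5}+n^{-1})$ | $n^{-1}$ |
| True distances, as in the bound of [1] | $O((nT)^{-4/5})$ | $n^{-8/5}$ |

The first row is the contribution. To our knowledge, both its lower and upper bounds are new. At the relevant dimension $d$, the rate equals $\sqrt{d/\log T}/n$. Thus the testing scale is intrinsic to pairwise weighting up to a logarithm, and that logarithm belongs in the denominator. The second row is a benchmark obtained from known ideas in robust estimation [13], [14].

Section 2 defines the model and the estimators. Section 3 proves the lower bounds, and Section 4 constructs a matching weight generator. Section 5 compares with joint weighting, and Section 6 discusses limitations.

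## 2 Preliminaries

### 2.1 Sliding Window Estimators: A Brief Overview

We index batches by age, so $\mathbf x^{(0)}$ is current and $\mathbf x^{(1)},\dots,\mathbf x^{(T)}$ are in memory. Batch $i$ has $n$ points with density $p_i$, and all points are independent. Let $K_\sigma$ be the centered Gaussian density with standard deviation $\sigma$. A sliding window estimator is
$$\hat h=\sum_{i=0}^T\alpha_i\,\hat p_i(\cdot\,;\sigma_i),\qquad \hat p_i(x;\sigma)=\frac1n\sum_{l=1}^nK_\sigma(x-x_l^{(i)}),\tag{1}$$
where $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. We write $\|\cdot\|$ for the Euclidean or $L^2(\mathbb R)$ norm, and $\mathrm{MISE}(\hat h)=\mathbb E\|\hat h-p_0\|^2$.

**Definition 1.** A *pairwise rule* consists of measurable functions $w_i\ge0$ and $\sigma_i>0$ of $(\mathbf x^{(i)},\mathbf x^{(0)})$, for $0\le i\le T$. Its output is (1) with $\alpha_i=w_i/\sum_jw_j$. If all $w_i$ vanish, we set $\alpha_0=1$.

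An *$(H,M)$-pairwise estimator* has a fixed library of $M$ pairwise rules. It returns a convex combination of the outputs of at most $H$ of them, called heads. The choice of heads and their coefficients may depend on all the data.

A rule may use auxiliary randomness independent of the data. Our lower bounds use priors that do not depend on the estimator, so in proving them we condition on this randomness.

**Remark 1.** Softmax attention, with any batch encoders and positional encodings, gives pairwise weights. For each fixed window length, the weights and bandwidths of TAKDE form a pairwise rule, provided the histogram edges are fixed or determined by the two batches compared. TAKDE with any window generator is then $(1,T+1)$-pairwise. Further tuning by $B$ bits computed from the whole window multiplies $M$ by $2^B$.

### 2.2 Problem Formulation

Fix $\gamma\in(0,1)$ and $\beta>1/9$.

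**Assumption 1.** Each $p_i$ is twice continuously differentiable on $\mathbb R$, vanishes outside $[0,4]$, and satisfies $\|p_i''\|\le4$.

Taylor's formula from the nearer endpoint gives $p_i\le7$. Plancherel's identity gives $\|K_\sigma*p_i-p_i\|\le2\sigma^2$.

**Assumption 2.** At least $k=\lfloor(1-\gamma)T\rfloor$ past batches satisfy $p_i=p_0$. We call these batches *matching*.

**Assumption 3.** The memory length satisfies $n^\beta\le T\le\exp(n^{1/14})$.

Let $\mathcal P$ be the set of streams satisfying Assumptions 1 and 2. Throughout, Assumption 3 holds and $n$ is sufficiently large in terms of $\gamma,\beta$. Constants $c,C>0$ depend at most on $\gamma,\beta$. Put
$$L=\log T,\qquad \rho=(n^2L)^{-4/9},\qquad d=\lceil(n^2L)^{1/9}\rceil.$$
Then
$$\rho\asymp d^{-4}\asymp\frac{\sqrt{d/L}}n,\quad \log n\le9L,\quad L=o(n\rho),\quad L^3=o(d),\quad dL=o(n).\tag{2}$$

Averaging $k$ matching batches with $\sigma=(nT)^{-1/5}$ gives MISE $O((nT)^{-4/5})$. The bound in [1, Theorem 1] has the same order for this choice. At $T=n^{1/9}$ this rate equals $n^{-8/9}$, which explains the lower limit on $\beta$.

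**Problem 1.** How close can a pairwise estimator come to this rate?

**Problem 2.** Which pairwise weights achieve the best possible rate?

### 2.3 Standard Inequalities

Let $X_l$ be independent centered vectors in a separable Hilbert space, with $\|X_l\|\le U$. Put $V=\sum_l\mathbb E\|X_l\|^2$, and suppose $\sum_l\mathbb E\langle X_l,f\rangle^2\le\omega$ for every unit vector $f$. For $x\ge1$, with probability at least $1-Ce^{-x}$, the norm $Z=\|\sum_lX_l\|$ satisfies
$$|Z-\sqrt V|\le\tfrac12\sqrt V+C(\sqrt{\omega x}+Ux).\tag{3}$$
This follows from the two-sided Talagrand inequality $|Z-\mathbb EZ|\le C(\sqrt{(\omega+U\mathbb EZ)x}+Ux)$ [15], together with $0\le\sqrt V-\mathbb EZ\le\sqrt{\operatorname{Var}Z}$. In dimension one, (3) gives Bernstein's inequality.

We also use Chernoff's and Hoeffding's inequalities and the following facts [16].

* If $F$ is $s$-Lipschitz and $\vartheta$ is uniform on $[-\tau,\tau]^d$, then $\Pr(|F(\vartheta)-\mathbb EF|>1)\le2e^{-1/(2s^2\tau^2)}$. This is Gaussian concentration, since $\vartheta$ is a $\tau$-Lipschitz image of a standard Gaussian vector.
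* Independent $X_i\ge0$ satisfy $\Pr(\sum X_i\le\sum\mathbb EX_i-y)\le\exp(-y^2/(2\sum\mathbb EX_i^2))$ for $y>0$.
* If $N\sim\mathrm{Poisson}(\mu)$, then $\operatorname{Var}f(N)\le\mu\,\mathbb E(f(N+1)-f(N))^2$.

## 3 Mean Integrated Squared Error Lower Bound

### 3.1 A Family of Hard Densities

Let $g$ be the density of a sum of four independent uniform variables on $[0,1]$. It is twice continuously differentiable, with $\|g''\|^2=8/3$. Moreover, $\sum_{j\in\mathbb Z}g(x+j)=1$, with at most four nonzero terms. Hence every bounded 1-periodic function $u$ satisfies
$$\int gu=\int_0^1u,\qquad \|gu\|^2\ge\frac14\int_0^1u^2.\tag{4}$$

For a small absolute constant $\eta\le1/4$, define
$$\tau=\eta d^{-5/2},\qquad r=\tau\sqrt d,\qquad \Theta=[-\tau,\tau]^d.$$
Then $r^2\asymp\rho$ and $n^2L\tau^2r^2\le\eta^4$. For $z\in\mathbb R^d$ and $\vartheta\in\Theta$, set
$$\varphi_j(x)=\sqrt2\cos(2\pi(d+j)x),\qquad f_z=\sum_{j=1}^dz_j\varphi_j,\qquad q_\vartheta=g\,(1+f_\vartheta).$$
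We have $|f_z|\le\sqrt{2d}\|z\|$, $|f_\vartheta|\le1/2$, and $\|q_\vartheta''\|\le\sqrt6+Cd^2r=\sqrt6+C\eta$. For small $\eta$, each $q_\vartheta$ is therefore a density satisfying Assumption 1.

In this section, $\theta$ and $\theta'$ are independent and uniform on $\Theta$, and the current batch is drawn from $q_\theta$. Let $Q$ be the law under which it is instead drawn from $g$, independently of $\theta$. By (4), the likelihood ratio $\prod_l(1+f_\theta(x_l^{(0)}))$ has second moment $\mathbb E(1+\|\theta\|^2)^n\le e^{nr^2}$ under $Q$. The Cauchy–Schwarz inequality gives
$$\Pr(\mathcal E)\le e^{nr^2/2}\,Q(\mathcal E)^{1/2}\tag{5}$$
for every event determined by $(\theta,\mathbf x^{(0)})$ and variables independent of this pair.

### 3.2 Capped Weights

The next lemma says that, after large weights are capped, a rule gives batches from $q_{\theta'}$ about as much weight as batches from $q_\theta$. This holds although $nr^2\to\infty$, so that the current batch could distinguish the two densities if both were known. The proof balances concentration against the information in the current batch, a principle also used in adaptive data analysis [17].

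**Lemma 1.** Fix pairwise weights $w_i$ and a number $\kappa\ge1/6$. There is a level $\ell=\ell(\mathbf x^{(0)})\ge0$ with the following property. Define
$$\psi_i(\mathbf x)=\min\{w_i(\mathbf x,\mathbf x^{(0)})/\ell,\,1\},\qquad A(\vartheta)=\sum_{i=1}^T\mathbb E_\vartheta\psi_i(\mathbf x),$$
where $\psi_i=\mathbf 1\{w_i>0\}$ if $\ell=0$, and $\mathbb E_\vartheta$ integrates over a fresh batch $\mathbf x$ from $q_\vartheta$. With probability at least $1-4e^{-nr^2}$,
$$A(\theta)\le3\kappa,\qquad A(\theta')\le3\kappa,\qquad A(\theta')\ge\kappa/4\ \text{ if }\ell>0.\tag{6}$$

*Proof.* First fix $\mathbf x^{(0)}$ and any $\ell$. For a unit vector $z$,
$$\partial_zA(\vartheta)=\sum_{i=1}^T\mathbb E_\vartheta[\psi_iZ],\qquad Z=\sum_{l=1}^n\frac{f_z(x_l)}{1+f_\vartheta(x_l)}.$$
The summands of $Z$ are centered, have variance at most $2$, and are bounded by $2\sqrt{2d}$. Since $dL\le n$, Bernstein's inequality gives $\Pr_\vartheta(|Z|>s)\le T^{-4}$ for $s=C_1\sqrt{nL}$, with an absolute constant $C_1\ge2$. As $0\le\psi_i\le1$,
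$$|\partial_zA|\le sA+T\,\mathbb E_\vartheta\big[|Z|\mathbf 1\{|Z|>s\}\big]\le sA+\sqrt{2n}/T\le s(A+1/T).$$
Thus $F=\log(A+1/T)$ is $s$-Lipschitz on $\Theta$.

Let $\bar F$ be the average of $F$ over $\Theta$. It is continuous and nonincreasing in $\ell\in[0,\infty)$, and tends to $\log(1/T)<\log\kappa$. Choose the smallest $\ell$ with $\bar F\le\log\kappa$. Equality holds if $\ell>0$.

For small $\eta$, we have $1/(2s^2\tau^2)\ge nr^2/(2C_1^2\eta^4)\ge3nr^2$. So a uniform point $\vartheta$ independent of $\mathbf x^{(0)}$ has $|F(\vartheta)-\bar F|>1$ with probability at most $2e^{-3nr^2}$. This applies to $\theta'$, and to $\theta$ under $Q$. By (5), the actual probability for $\theta$ is at most $\sqrt2e^{-nr^2}$.

Outside these two events, $A(\theta)$ and $A(\theta')$ are at most $e\kappa$. If $\ell>0$, also $A(\theta')\ge\kappa/e-1/T\ge\kappa/4$. ∎

### 3.3 Window, Bandwidth and Weight Generators

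**Theorem 1.** Let Assumption 3 hold. There are constants $c_0,c>0$ such that, for large $n$, every $(H,M)$-pairwise estimator with $H\log(MT)\le c_0n\rho$ satisfies
$$\sup_{\mathcal P}\mathrm{MISE}(\hat h)\ge c\,(n^2\log T)^{-4/9}.$$
This remains true if the heads and their coefficients are chosen with knowledge of the true densities.

*Proof.* Put each $i\ge1$ into a set $\mathcal D$ independently with probability $\gamma/2$. Draw batch $i$ from $q_{\vartheta_i}$, where $\vartheta_i=\theta'$ for $i\in\mathcal D$ and $\vartheta_i=\theta$ otherwise. The stream lies in $\mathcal P$ with probability $1-o(1)$. We show that an estimator can avoid $\mathcal D$ only by concentrating on a few batches, whose noise is then too large.

*Step 1: the weights.* Fix a rule, and apply Lemma 1 with $\kappa=(64/\gamma)\log(MT)$. Condition on $(\theta,\theta',\mathbf x^{(0)})$ satisfying (6), and write $\psi_i=\psi_i(\mathbf x^{(i)})$. Both $\sum_{i\ge1}\psi_i$ and $\sum_{i\ge1}\psi_i\mathbf 1\{i\in\mathcal D\}$ are sums of independent variables in $[0,1]$. The first has mean at most $3\kappa$. If $\ell>0$, the second has mean at least $\gamma\kappa/8$. By Chernoff's inequality, with probability at least $1-2/(MT)$,
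$$\sum_{i\ge1}\psi_i\le6\kappa,\qquad \sum_{i\in\mathcal D}w_i\ge\ell\sum_{i\in\mathcal D}\psi_i\ge\frac{\gamma\kappa\ell}{16}.$$
On this event, at most $6\kappa$ past batches have $w_i>\ell$. The other past batches have total weight at most $6\kappa\ell\le(96/\gamma)\sum_{i\in\mathcal D}w_i$.

For small $c_0$ we have $\log(MT)\le nr^2$. These conclusions therefore hold for all $M$ rules with probability at least $1-6/T$.

Now take any convex combination of $H$ heads, and let $\alpha_i$ be its total weight on batch $i$. Let $\mathcal B$ contain index $0$ and every batch exceeding the level of some selected head. Then
$$|\mathcal B|\le7H\kappa,\qquad \sum_{i\notin\mathcal B}\alpha_i\le\frac{96}\gamma\sum_{i\in\mathcal D}\alpha_i.\tag{7}$$

*Step 2: the Fourier coefficients.* Write $\varphi=(\varphi_1,\dots,\varphi_d)$ and
$$Y_i=\frac1n\sum_l\varphi(x^{(i)}_l)=\vartheta_i+\xi_i.$$
Given $(\theta,\theta',\mathcal D)$, the $\xi_i$ are independent and centered. Convolution with $K_\sigma$ multiplies coefficient $j$ by $\exp(-2\pi^2(d+j)^2\sigma^2)$. Therefore
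$$\hat\theta:=\int\hat h\varphi=\sum_i\alpha_i\Lambda_iY_i,$$
where $\Lambda_i$ is an average of diagonal matrices of these multipliers. Call a diagonal matrix *monotone* if its diagonal is nonincreasing and lies in $[0,1]$. Each $\Lambda_i$ is monotone. If its first diagonal entry is $\lambda_i$, all its diagonal entries are at least $\lambda_i^4$, by $(2d)^2\le4(d+1)^2$ and Jensen's inequality.

Set $\varepsilon=\gamma/400$. We claim that, with probability $1-o(1)$, the following hold for all monotone $\Lambda$ and all $i\ne j$:
$$\|\theta\|\ge r/2,\qquad |\langle\Lambda\theta',\theta\rangle|+|\langle\Lambda\xi_i,\theta\rangle|\le\varepsilon\|\theta\|^2,\tag{8}$$
$$\|Y_i\|^2\asymp d/n,\qquad |\langle\Lambda Y_i,Y_j\rangle|\le C\sqrt{dL}/n.\tag{9}$$

Monotone matrices are convex combinations of the $d+1$ projections onto initial coordinates, so it suffices to treat those projections. The law of large numbers gives $\|\theta\|^2/r^2\to1/3$. Kolmogorov's maximal inequality gives $\max_\Lambda|\langle\Lambda\theta',\theta\rangle|=O_P(r^2/\sqrt d)$.

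For $\xi_i$, inequality (3) applies with $V\asymp d/n$, $\omega\le2/n$ and $U\le C\sqrt d/n$. Take $x=CL$, which permits a union bound over all indices and projections. This gives $\|\xi_i\|^2\asymp d/n$, and hence $\|Y_i\|^2\asymp d/n$. The scalar version gives
$$|\langle\xi_j,z\rangle|\le C\|z\|\sqrt{L/n}$$
for $z\in\{\Lambda\theta,\Lambda\theta',\Lambda Y_i\}$, where in the last case we condition on batch $i\ne j$. Since $\sqrt{L/n}=o(r)$, (8) follows. The remaining part of (9) follows from
$$\langle\Lambda Y_i,Y_j\rangle=\langle\Lambda Y_i,\xi_j\rangle+\langle\xi_i,\Lambda\vartheta_j\rangle+\langle\Lambda\vartheta_i,\vartheta_j\rangle.$$

*Step 3: accuracy is impossible.* Suppose that (7)–(9) hold and $\|\hat\theta-\theta\|\le\varepsilon\|\theta\|$. Taking the inner product with $\theta$ and using (8) gives
$$\sum_{i\notin\mathcal D}\alpha_i\lambda_i\ge1-2\varepsilon.$$
So $\mathcal D$ has weight at most $2\varepsilon$, and the batches with $\lambda_i<1/2$ have weight at most $4\varepsilon\le0.01$. By (7), the complement of $\mathcal B$ has weight at most $0.48$. Thus $\mathcal B'=\{i\in\mathcal B:\lambda_i\ge1/2\}$ has weight at least $1/2$, and
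$$\sum_{i\in\mathcal B'}\alpha_i^2\ge\frac1{28H\kappa}.$$
For $i\in\mathcal B'$ we have $\|\Lambda_iY_i\|\ge\|Y_i\|/16$. Products of monotone matrices are monotone, so (9) bounds every cross term in $\|\hat\theta\|^2$. We obtain
$$4r^2\ge\|\hat\theta\|^2\ge\frac{cd}{nH\kappa}-\frac{C\sqrt{dL}}n.$$
By (2), this forces $H\kappa\ge c\sqrt{d/L}\ge c'n\rho$, which is false for small $c_0$. Hence $\|\hat\theta-\theta\|\ge\varepsilon r/2$ for every choice of heads and coefficients.

*Step 4: the $L^2$ error.* Let $z$ be a unit vector. The integral of $(\hat h-q_\theta)f_z$ over $[-1,5]$ is at most $\sqrt6\|\hat h-q_\theta\|$.

Outside $[0,4]$, the function $\hat h$ decreases away from that interval. Also, $|f_z|$ has integral at most $1$ on each unit interval. Consequently,
$$\int_{[-1,5]^c}\hat h|f_z|\le\int_{[0,4]^c}\hat h=\int_0^4(q_\theta-\hat h)\le2\|\hat h-q_\theta\|.$$
Thus $\|\hat\theta-\theta\|\le5\|\hat h-q_\theta\|$. With probability $1-o(1)$, the stream lies in $\mathcal P$ and $\|\hat h-p_0\|\ge\varepsilon r/10$. Since $r^2\asymp\rho$, the theorem follows. ∎

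**Remark 2.** Since $L=o(n\rho)$, Theorem 1 covers TAKDE as described in Remark 1. When $M$ and $T$ are polynomial in $n$, it covers up to $c\,n^{1/9}(\log n)^{-13/9}$ heads. For heads chosen with knowledge of the truth, this count is optimal up to logarithms. Indeed, $H\le k$ heads that each return one matching batch achieve $O((nH)^{-4/5})$, which is $o(\rho)$ once $H/(n\rho L)\to\infty$.

### 3.4 Attention with Arbitrary Values

An attention head can also learn the objects that it averages. For a single head, this does not improve the rate.

**Theorem 2.** Let Assumption 3 hold, and let $\alpha_i$ be the weights of one pairwise rule. Let $v_i$ be arbitrary measurable maps into $L^2(\mathbb R)$. For large $n$, the estimator $\hat h=\sum_i\alpha_iv_i(\mathbf x^{(i)},\mathbf x^{(0)})$ satisfies
$$\sup_{\mathcal P}\mathrm{MISE}(\hat h)\ge c\,(n^2\log T)^{-4/9}.$$

*Proof.* For each $i\ge1$, independently draw $\mathbf x^{(i)}$ from $q_\theta$ and $\mathbf y^{(i)}$ from $q_{\theta'}$. Split the past into $J=\lceil2/\gamma\rceil$ intervals of length at most $\gamma T$. Consider the following streams, all with the same current batch:

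* Stream $0$ uses every $\mathbf x^{(i)}$.
* Stream $j\in\{1,\dots,J\}$ uses $\mathbf y^{(i)}$ in interval $j$ and $\mathbf x^{(i)}$ elsewhere.
* Stream $*$ uses every $\mathbf y^{(i)}$.

Streams $0,\dots,J$ belong to $\mathcal P$. On stream $j$, let $W_j$ be the sum of the unnormalized weights, and let $\Delta_j=\hat h-q_\theta$. Since $W_j\Delta_j=\sum_iw_i(v_i-q_\theta)$ is additive over batches,
$$W_*\Delta_*=\sum_{j=1}^JW_j\Delta_j-(J-1)W_0\Delta_0,\qquad W_j\le W_0+W_*.\tag{10}$$
Additivity is also the starting point of [11], [12]. Here we must in addition compare $W_*$ with $W_0$.

Apply Lemma 1 with $\kappa=1/6$, and condition on $(\theta,\theta',\mathbf x^{(0)})$ satisfying (6). By Markov's inequality, $\sum_{i\ge1}\psi_i(\mathbf x^{(i)})<1$ with probability at least $1/2$. No weight is then capped, so $W_0\le w_0+\ell$.

If $\ell>0$, the independent variable $Z=\sum_{i\ge1}\psi_i(\mathbf y^{(i)})$ has $\mathbb EZ\ge1/24$ and $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2$. The Paley–Zygmund inequality gives $\Pr(Z\ge1/48)\ge1/100$. On this event, $W_*\ge w_0+\ell/48$, an inequality that is automatic when $\ell=0$.

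Thus $W_0\le48W_*$ with unconditional probability at least $1/400$. In that case (10) yields
$$\|\Delta_*\|\le49J\sum_{j=0}^J\|\Delta_j\|.\tag{11}$$
If $W_*=W_0=0$, then $\Delta_*=\Delta_0$ and (11) still holds.

It remains to show that $\Delta_*$ is large. For a fixed $h$, (4) shows that $\{\vartheta:\|h-q_\vartheta\|\le r/25\}$ has diameter at most $4r/25$. A ball of radius $R$ has volume at most $(2\pi eR^2/d)^{d/2}$. So this set occupies a fraction at most $(2\sqrt{2\pi e}/25)^d\le e^{-d}$ of $\Theta$. Under $Q$, the output on stream $*$ is independent of $\theta$. By (5) and (2),
$$\Pr(\|\Delta_*\|\le r/25)\le e^{(nr^2-d)/2}=o(1).$$
Together with (11), this gives $\sum_{j=0}^J\mathbb E\|\Delta_j\|^2\ge cr^2$, which proves the theorem. ∎

## 4 Algorithm Design

### 4.1 Urn Weight Generator

Matching the lower bound requires accuracy below the scale at which a batch can be reliably tested against the current one. We use the current histogram to fill an urn, and weight each past batch by the number of ways to draw its bin labels from that urn without replacement.

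> **Algorithm 1: Urn-weighted kernel density estimator**
>
> **Input:** The batches and $\beta$. Set $\zeta=\frac12(1-\frac1{9\beta})$ and $a=\lceil13n/\sqrt{\zeta dL}\rceil$.
>
> 1. **Histograms.** Divide $[0,4]$ into $d$ equal bins $I_j$. For each batch, independently draw $\nu_i\sim\mathrm{Poisson}(n/2)$. Let $N_{ij}$ count how many of its first $\min(\nu_i,n)$ points lie in $I_j$.
> 2. **Bandwidth generator.** Set $\sigma_i=\sigma=1/d$.
> 3. **Weight generator.** Set $w_0=0$ and, for $i\ge1$,
> $$w_i=\prod_{j=1}^d\ \prod_{s=0}^{N_{ij}-1}\Big(1+\frac{N_{0j}-s}{a}\Big).$$
>
> **Output:** The estimator (1), normalized as in Definition 1.

The weights are nonnegative, since a zero factor precedes any negative one. The algorithm is therefore a single pairwise rule. Given the histograms and a table of log-factorials, the weights take $O(dT)$ operations.

To first order in $1/a$, these weights are a softmax of the negative squared histogram distance used by TAKDE, with much finer bins. The product form makes their moments tractable.

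**Lemma 2.** Let $a\ge1$ and $y\ge0$ be integers, let $N\sim\mathrm{Poisson}(\mu)$, and put $w(N)=\prod_{s<N}(1+(y-s)/a)$. Then
$$\mathbb Ew=e^{-\mu}(1+\mu/a)^{a+y},\qquad \operatorname{Var}w\le\frac{\mu\,[2y+(\mu+1-y)^2]}{a^2}\,\mathbb Ew^2.$$

*Proof.* Since $w(N)=N!\binom{a+y}Na^{-N}$, the first identity is the binomial theorem.

Put $Z=N-y$, so that $w(N+1)=w(N)(1-Z/a)$. The Poisson variance inequality gives $\operatorname{Var}w\le\mu a^{-2}\mathbb E[w^2Z^2]$. The identity $\mathbb E[Nf(N)]=\mu\mathbb Ef(N+1)$ gives
$$\mathbb E[w^2N(Z-1)]=\mu\,\mathbb E[w^2(1-Z/a)^2Z]\le\mu\,\mathbb E[w^2Z],$$
because $Z\le a$ whenever $w\ne0$. Writing $\tilde{\mathbb E}f=\mathbb E[w^2f]/\mathbb Ew^2$ and $N=Z+y$, we get
$$\tilde{\mathbb E}Z^2\le y+(\mu+1-y)\tilde{\mathbb E}Z\le y+\tfrac12(\mu+1-y)^2+\tfrac12\tilde{\mathbb E}Z^2.$$
Rearranging proves the variance bound. ∎

### 4.2 Mean Integrated Squared Error Upper Bound

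**Theorem 3.** Let Assumption 3 hold. For large $n$, Algorithm 1 satisfies
$$\sup_{\mathcal P}\mathrm{MISE}(\hat h)\le C\,(n^2\log T)^{-4/9}.$$

*Proof.* The squared error is always at most $Cd$, so we may discard events of probability $O(n^{-2})$. Extend each batch by independent virtual points and count the first $\nu_i$ points. This changes the weights with probability at most $(T+1)e^{-cn}$. We may therefore treat the $N_{ij}$ as independent Poisson variables with means
$$\mu_{ij}=\frac n2\int_{I_j}p_i\le\frac{14n}d\le\frac a4.$$

*Step 1: first moments.* Let $N_0=(N_{0j})_j$. Divide all weights by the conditional mean, given $N_0$, of the weight of a matching batch. Call the results $\tilde w_i$. This does not change $\alpha$. Put
$$u_{ij}=\frac{\mu_{ij}-\mu_{0j}}{a+\mu_{0j}},\qquad D_i=\frac1a\sum_j(\mu_{ij}-\mu_{0j})^2.$$
By Lemma 2,
$$m_i:=\mathbb E[\tilde w_i\mid N_0]=\prod_je^{-(a+\mu_{0j})u_{ij}}(1+u_{ij})^{a+N_{0j}}.$$
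We have $|u_{ij}|\le1/4$, and $u-\log(1+u)\ge u^2/4$ in that range. The Poisson generating function gives
$$\mathbb Em_i=\exp\Big(-a\sum_j[u_{ij}-\log(1+u_{ij})]\Big)\le e^{-D_i/8},\tag{12}$$
$$\mathbb Em_i^2=\exp\Big(\sum_j\big\{\mu_{0j}u_{ij}^2-2a[u_{ij}-\log(1+u_{ij})]\big\}\Big)\le1.\tag{13}$$

*Step 2: second moments.* Let $\mathcal A$ be the event
$$\sum_jN_{0j}\le n,\qquad \max_j(N_{0j}-\mu_{0j})^2\le\frac{Cn\log n}d,\qquad \sum_j(N_{0j}-\mu_{0j})^2\le n.$$
It has probability $1-O(n^{-2})$. The first two bounds are Poisson tail bounds. For the third, truncate each square at the level in the second bound and apply Hoeffding's inequality. The truncated sum has mean at most $n/2$, and exceeds $n$ with probability at most $e^{-cd/\log^2n}$.

Call batch $i$ *near* if $D_i\le8\log n$. For bin $j$, the coefficient of $\mathbb Ew^2$ in Lemma 2 is at most
$$\delta_{ij}=\frac{14\zeta L}{169n}\Big[2N_{0j}+3+3(\mu_{ij}-\mu_{0j})^2+3(N_{0j}-\mu_{0j})^2\Big].$$
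For a near batch, $\sum_j(\mu_{ij}-\mu_{0j})^2\le8a\log n=o(n/L)$ by (2). On $\mathcal A$, each bracket is therefore $o(n/L)$, and the brackets sum to at most $6n$. Thus $\max_j\delta_{ij}\le1/2$ and $\sum_j\delta_{ij}\le\zeta L/2$. Independence across bins gives, for near batches on $\mathcal A$,
$$\mathbb E[\tilde w_i^2\mid N_0]\le m_i^2\prod_j(1-\delta_{ij})^{-1}\le m_i^2T^\zeta.\tag{14}$$

Matching batches are near and have $m_i=1$. Their weights are independent given $N_0$. On $\mathcal A$, the lower-tail inequality of Section 2.3 gives
$$\Pr\Big(\sum_i\tilde w_i<k/2\ \Big|\ N_0\Big)\le e^{-k/(8T^\zeta)}.$$
Hence $\mathcal G=\mathcal A\cap\{\sum_i\tilde w_i\ge k/2\}$ has probability $1-O(n^{-2})$. On $\mathcal G$ we have $\alpha_i\le2\tilde w_i/k$. For near batches we use (13) and (14). For the others we use $\alpha_i^2\le\alpha_i$ and (12). This yields
$$\mathbb E[\|\alpha\|^2\mathbf 1_{\mathcal G}]\le C(T^{\zeta-1}+n^{-1}).\tag{15}$$

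*Step 3: drift error.* Write $b_i=p_i-p_0$, and let $\Pi$ average a function over each bin. Then $\|\Pi b_i\|^2=daD_i/n^2\le C\rho D_i$. As in histogram testing [9], smoothness controls the remaining part. Poincaré's inequality on each bin and integration by parts give
$$\|b_i-\Pi b_i\|^2\le Cd^{-2}\|b_i'\|^2\le Cd^{-2}\|b_i\|\,\|b_i''\|\le\tfrac12\|b_i\|^2+Cd^{-4}.$$
Therefore $\|b_i\|^2\le C\rho(1+D_i)$. By convexity and (12),
$$\mathbb E\Big[\Big\|\sum_i\alpha_ib_i\Big\|^2\mathbf 1_{\mathcal G}\Big]\le\frac{C\rho}k\sum_{i=1}^T(1+D_i)e^{-D_i/8}\le C\rho.\tag{16}$$

*Step 4: sampling error.* Put $\chi_i=\hat p_i(\cdot\,;\sigma)-K_\sigma*p_i$. The weights depend on these errors, so we need a bound that is uniform in $\alpha$.

For a set $S$ of $s$ past batches, (3) applies with $V\le Csd/n$, $\omega\le7s/n$ and $U\le C\sqrt d/n$. Take $x=CsL$ and a union bound over the at most $T^s$ sets of each size. With probability $1-O(n^{-2})$, every $S$ satisfies
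$$\Big\|\sum_{i\in S}\chi_i\Big\|\le C\Big(\sqrt{|S|d/n}+|S|\sqrt{L/n}\Big).$$
Sort the weights decreasingly, and put $t_s=\alpha_{(s)}-\alpha_{(s+1)}$ with $\alpha_{(T+1)}=0$. Then $\alpha$ is a combination, with coefficients $t_s$, of indicators of sets of size $s$. Also, $\sum_sst_s=1$ on $\mathcal G$, and
$$\sum_s\sqrt s\,t_s\le\sum_s\alpha_{(s)}/\sqrt s\le\|\alpha\|\sqrt{1+L}.$$
It follows that $\|\sum_i\alpha_i\chi_i\|^2\le C(L/n)(d\|\alpha\|^2+1)$.

The choice of $\zeta$ gives $T^{\zeta-1}\le T^{-\zeta}n^{-1/9}$. By (15), the contribution of this term to the MISE is at most
$$C\big(n^{-8/9}L^{10/9}T^{-\zeta}+L/n\big)\le C\rho.\tag{17}$$

Finally,
$$\hat h-p_0=\sum_i\alpha_i\chi_i+K_\sigma*\sum_i\alpha_ib_i+(K_\sigma*p_0-p_0).$$
Convolution with $K_\sigma$ is an $L^2$ contraction, and the last term has squared norm at most $4d^{-4}$. Combining this with (16) and (17) completes the proof. ∎

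## 5 Comparison with Joint Weighting

The rate $\rho$ can be beaten by comparing past batches with one another. The following benchmark adapts two known ideas: forming a short list of subsets with stable means [14], and choosing from the list with a trusted sample [13].

**Proposition 4.** Let Assumption 3 hold. For large $n$, there is an estimator of the form (1), with weights computed from all batches and $\gamma$, such that
$$\sup_{\mathcal P}\mathrm{MISE}(\hat h)\le C\big((nT)^{-4/5}+n^{-1}\big).$$
For $\gamma\ge1/2$, this is the minimax order over all estimators.

*Proof.* Use $\sigma=(nT)^{-1/5}$ for every batch. For a set $S$ of past batches, let $\bar p_S$ be the average of their estimates. For $|S|=k$, define
$$\Gamma(S)=\sup_{\|f\|\le1}\frac1k\sum_{i\in S}|\langle\hat p_i-\bar p_S,f\rangle|.$$
Every nonempty $I\subseteq S$ satisfies $\|\bar p_I-\bar p_S\|\le k\Gamma(S)/|I|$.

Call a $k$-set eligible if at least $k/2$ of its elements lie outside all previously chosen sets. Repeatedly choose an eligible set minimizing $\Gamma$, until none remains. This produces $S_1,\dots,S_J$ with $J\le2T/k\le C$.

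Let $G$ be a fixed set of $k$ matching batches. The sets chosen while $G$ is eligible have $\Gamma(S_j)\le\Gamma(G)$, and together cover more than half of $G$. One of them meets $G$ in at least $k/(2J)$ elements. For that set,
$$\|\bar p_{S_j}-\bar p_G\|\le4J\,\Gamma(G).$$

With $\chi_i=\hat p_i-K_\sigma*p_i$, we have $\Gamma(G)\le2\sup_{\|f\|\le1}k^{-1}\sum_{i\in G}|\langle\chi_i,f\rangle|$. Each summand has mean at most $\sqrt{7/n}$. By symmetrization and contraction [18, Lemma 6.3 and Theorem 4.12], the centered supremum has second moment at most $16k^{-2}\sum_{i\in G}\mathbb E\|\chi_i\|^2\le C/(nk\sigma)$. Hence
$$\mathbb E\Gamma(G)^2+\mathbb E\|\bar p_G-p_0\|^2\le C\big((nT)^{-4/5}+n^{-1}\big).$$
The candidate $f_*\in\{\bar p_{S_j}\}$ closest to $p_0$ therefore has the required risk.

Let $\hat h$ minimize $\|f\|^2-\frac2n\sum_lf(x_l^{(0)})$ over the candidates. Let $Z$ be the largest absolute error of the current batch's empirical mean over the unit functions $(f-f_*)/\|f-f_*\|$, for candidates $f\ne f_*$. The list is independent of that batch, so $\mathbb EZ^2\le C/n$. Minimality gives
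$$\|\hat h-p_0\|^2\le\|f_*-p_0\|^2+2Z\|\hat h-f_*\|\le\|f_*-p_0\|^2+4Z\|\hat h-p_0\|.$$
Thus $\|\hat h-p_0\|^2\le2\|f_*-p_0\|^2+16Z^2$, which proves the upper bound.

Constant streams give the classical lower bound $c(nT)^{-4/5}$ [19]. For $\gamma\ge1/2$, divide the past as evenly as possible between $g$ and $g(1+n^{-1/2}\cos2\pi x)$. Either density may then be the current one. Their squared distance is at least $1/(8n)$, and their chi-square divergence is $1/(2n)$. Only the current batch distinguishes the two streams, so Le Cam's two-point bound [19] gives $c/n$. ∎

## 6 Conclusion

Under Assumptions 1–3, the best pairwise weight generator has worst-case MISE of order $(n^2\log T)^{-4/9}$. A histogram rule attains this rate. No learned attention score improves its order, even when the window length is chosen with knowledge of the truth. Joint weighting is better by a power of $n$.

The results are asymptotic in the batch size, so they do not assess the experiments of [1], which use 5 to 20 points per batch. The hard streams switch between recurring states, and the lower bounds make no claim about slow monotone drift. The upper bounds assume exact recurrence, and the benchmark in Section 5 uses exhaustive search. Signed weights and several attention layers lie outside our lower bounds. It would be useful to know whether a second layer is enough to reach the joint rate in real time.
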